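# Undecidability and Uncomputable Entropies of Fixed Points in Cellular Automata on Random Cubic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed points of outer-totalistic cellular automata with an arbitrary finite alphabet on random 3-regular graphs. We prove that no algorithm decides whether a rule has a fixed point with high probability. This holds even under the promise that, otherwise, every configuration has a positive fraction of unstable nodes with high probability. We then determine the finite values that the quenched free entropy can take: they are exactly the nonnegative limits of computable sequences of rationals. This class is strictly larger than the class of entropies on the square lattice. The thermodynamic limit can also fail to exist, even along the sizes $N=n!$. The proofs rest on a binary parity rule whose few solutions equip an unlabelled random graph with long cycles carrying quenched random bits.

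## Introduction

On the square lattice, the fixed points of cellular automata are as complicated as computation itself. Berger showed that it is undecidable whether a local rule admits a valid configuration [2]. Hochman and Meyerovitch showed that the possible entropies are exactly the nonnegative numbers computable from above [3]. Both proofs draw the space-time diagram of a machine on the lattice.

A sparse random graph has no such geometry, and one expects it to be more tractable. Koller, Behrens and Zdeborová [1] used the cavity method to classify all binary outer-totalistic rules on random 3-regular graphs. In their tables the replica symmetric entropy always determines whether fixed points exist, and it gives their exponential number for all but two rules. They suggest larger alphabets as a next step. This raises the question of whether some method, possibly with many steps of replica symmetry breaking, settles existence and counting for every finite rule.

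In this paper, we show that no algorithmic method does, already in degree 3, and we identify exactly which entropies occur. Our starting point is one entry of the tables in [1], the parity rule `1010`, whose entropy is zero. Its solutions split a random cubic graph into long cycles in an almost canonical way. Along these cycles one reads nearly independent bits which a configuration cannot choose. Every computation appears somewhere among these bits, and a global count forces a fixed point to recognize it correctly.

Section 1 fixes the notation and discusses earlier work, and Section 2 states the results. Section 3 describes the solutions of rule `1010`. Section 4 shows how a local rule can compare counts and check computations. Section 5 treats the existence of fixed points and Section 6 their number. The probabilistic estimates are derived in the appendices.

## 1 Background and Notation

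**Outer-totalistic rules.** Throughout, $G$ is a uniformly random simple 3-regular graph on $N$ nodes, with $N$ even. We write w.h.p. for "with probability tending to 1 as $N\to\infty$". A *rule* consists of a finite alphabet $S$ and a function $f(s_i,\{s_j\}_{j\in\partial i})\in\{0,1\}$ of the state of a node and the multiset of the states of its neighbors. A node is *violated* if $f=0$ there. A *solution* is a configuration with no violated node. The solutions are the fixed points of any automaton that changes exactly the violated nodes.

**Number of fixed points.** Let $Z_G$ be the number of solutions. The *quenched free entropy* is
$$\phi=\lim_{N\to\infty}\frac1N\,\mathbb E\log Z_G ,$$
when the limit exists. A real number is *limit computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required. Such numbers include all those computable from above or from below, for example Chaitin's halting probability.

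**Relation to earlier work.** On regular trees, the existence of a valid configuration is decidable (see [4]). Reznik recently proved that it is undecidable whether a local problem on trees can be solved in constant time [5]. That result concerns running time, and solutions always exist in its reduction. On sparse random graphs, interpolation gives the existence of the free entropy, and variational formulas for it, under convexity assumptions [6, 7, 8].

Monadic second-order sentences are known to violate limit laws on dense random graphs [9, 10]. Such sentences can name individual nodes and detect short cycles. A rule can do neither, because its solutions lift to every cover of the graph.

The score of Section 4 is a variant of a mechanism from the theory of weighted automata, which goes back to Krob [11]. Michaliszyn and Otop showed that the expected value of such an automaton on a random word cannot be computed exactly [12]. Henzinger, Kebis, Mazzocchi and Saraç showed that comparing it with a rational threshold is undecidable, by exploiting the case of equality [13]. In those works the random word and the summation are part of the model. Here both must be produced by a local rule on an unlabelled graph, and for our second theorem this must cost no entropy.

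## 2 Limits of a Classification for $d=3$

**Theorem 1.** *There is an algorithm that turns a counter machine $\mathcal M$, started with empty counters, into a rule on 3-regular graphs with the following properties.*

1. *If $\mathcal M$ does not halt, then w.h.p. $G$ has a solution.*
2. *If $\mathcal M$ halts, then there is $\delta>0$ such that w.h.p. every configuration on $G$ has at least $\delta N$ violated nodes.*

Halting is undecidable for counter machines [19]. It is therefore undecidable whether a rule is satisfiable w.h.p., and also whether its ground-state energy density vanishes.

**Theorem 2.** *Let $(q_j)$ be a bounded computable sequence of nonnegative rationals. There is a rule with $Z_G\ge1$ on every 3-regular graph, and there are numbers $\phi_N$, such that*
$$\mathbb E\Big|\frac1N\log Z_G-\phi_N\Big|\to0,\qquad \liminf_N\phi_N=\liminf_j q_j,\qquad \limsup_N\phi_N=\limsup_j q_j .$$
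*The last two equalities also hold along $N=n!$.*

**Corollary 3.** *A real number is the quenched free entropy of some rule on random 3-regular graphs if and only if it is nonnegative and limit computable. There is also a rule, satisfiable on every 3-regular graph, for which the limit does not exist even along $N=n!$.*

*Proof.* If $\phi$ is finite, then $Z_G\geq1$ on all large graphs. So $\phi$ is the limit of the numbers $N^{-1}\mathbb E\log\max(Z_G,1)\ge 0$, which can be computed to any precision by listing graphs. The converse is Theorem 2. For the last statement, let $q_j$ alternate between 0 and 1. ∎

The restriction to factorials shows that the oscillation is not a divisibility effect. In both theorems the alphabet grows with the input, so there is no conflict with the finite classification of [1].

## 3 Structure of the Solutions of Rule `1010`

**Gallai partitions.** Under rule `1010`, a node is occupied exactly when it has an even number of occupied neighbors. Call occupied nodes *white* and empty nodes *black*. The rule then says that every node has 0 or 2 neighbors of its own color. We call a solution a *Gallai partition*.

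One always exists [14, 15]. Indeed, the rule reads $(\mathbf A+\mathbf I)\mathbf s=\mathbf 1$ over $\mathbb F_2$, where $\mathbf A$ is the adjacency matrix. If $(\mathbf A+\mathbf I)\mathbf y=0$, then $\sum_i y_i=\mathbf y^{T}(\mathbf A+\mathbf I)\mathbf y=0$. So $\mathbf 1$ is orthogonal to the kernel of this symmetric matrix and lies in its image.

Each color class consists of *isolated* nodes and disjoint cycles. From now on, "cycle" means one of these monochromatic cycles. Let $V_\bullet$ and $V_\circ$ be the sets of nodes on black and white cycles, and let $m$ be the number of bichromatic edges. A node on a cycle has exactly one neighbor of the other color.

**Sites and runs.** A node of $V_\circ$ is a *site* if its black neighbor lies in $V_\bullet$. Its *bit* is 1 if it is a site and 0 otherwise. An oriented white cycle thus spells a cyclic binary word. A *run* is a maximal string of sites bordered by non-sites, and a *gap* is a maximal string of non-sites.

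We use three more notions. A union of cycles of one color is *thin* if no isolated node has all three neighbors in it. A *switch* of a subset of $V_\bullet$ or $V_\circ$ is a cycle edge with exactly one end in the subset. Finally, $E(A,J)$ is the number of edges between $A\subseteq V_\bullet$ and $J\subseteq V_\circ$.

**The contracted graph.** Orient the cycles. Let $I$ be a union of white cycles and put $\rho=|I|/m$. Let $W_j=W_j(I)$ count the nodes $v\in V_\bullet$ such that $v$ and the next $j-1$ nodes on its cycle are all adjacent to $I$. On a short cycle this string wraps around.

The graph $H=H(I)$ has the sites of $I$ as vertices. Each site $x$ is joined to the next site on its white cycle. It is also joined to the site whose black neighbor is the next node adjacent to $I$ on the black cycle through the black neighbor of $x$. So $H$ is a 4-regular multigraph on $W_1$ vertices.

Let $X$ be the set of sites of $I$ whose black neighbor is counted by $W_2$, so that $|X|=W_2$. We call $I$ *moderate* if $N^{-0.055}\le\rho\le N^{-0.004}$. A graph on $n$ vertices has *expansion* $h$ if every set $U$ with $|U|\le n/2$ has at least $h|U|$ boundary edges. Put $L=\lceil\log^2N\rceil$.

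**Proposition 4.** *W.h.p. $G$ has at most $N$ Gallai partitions, and each has the following properties for every orientation of its cycles.*

- **(P1)** *$|V_\bullet|$ and $|V_\circ|$ are $3N/8+O(\sqrt N\log N)$, and $m=3N/4+O(\sqrt N\log N)$. There are at most $L$ cycles. For fixed $0<u<v<1$, each color has a cycle whose length lies in $[N^u,N^v]$ and is not divisible by 3.*
- **(P2)** *No $L$ consecutive nodes of a white cycle have equal bits. Every word $z$ with $|z|\le\log N$ occurs $2^{-|z|}|C|\pm N^{0.55}$ times on each white cycle $C$.*
- **(P3)** *Every thin union has at most $N^{0.9}$ nodes. For each color, the union of all cycles of length at most $N^{0.65}$ is thin.*
- **(P4)** *For all $I$ and $j\le101$, $W_j=|V_\bullet|\rho^j\pm N^{0.55}$. If $W_{20}\ge1$, then $|I|\ge N^{0.945}$.*
- **(P5)** *If $A\subseteq V_\bullet$ and $J\subseteq V_\circ$ have $\tau$ switches in total, then $E(A,J)=|A||J|/m+O(\sqrt{N(\tau+L)\log N})$.*
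- **(P6)** *There is a white cycle $I$ of length in $[N^{0.989},N^{0.99}]$ such that $W_{101}=0$, $H$ has expansion $1/100$, and every black arc of at least $N^{0.4}$ nodes contains 20 consecutive nodes adjacent to $I$.*
- **(P7)** *Let $I$ be moderate and $r=\lfloor\log(1/\rho)/(4\log5)\rfloor$. Let $J\subseteq I$ have at most $\rho^6N$ switches and at most $\rho^{3/2}N$ sites. Then at least half of $X$ is at distance more than $r$ in $H$ from the sites of $J$.*

The proof is in Appendices A–C. For moderate $I$ we have $\rho^6N\ge N^{0.67}$, so (P4) gives
$$W_j=(3/8+o(1))\,\rho^jN\qquad(j\le6).\tag{1}$$

## 4 Counting and Computing with Local Constraints

**Local checks.** Our states are tuples of finitely many fields. The first two hold the color in a Gallai partition and whether the node is isolated. A node on a cycle recognizes its neighbor of the other color by that color.

To orient a cycle, we give its nodes *tags* such that any three consecutive tags are distinct. Each node records the tag of its successor. It checks that its successor has not recorded its own tag and that its other cycle neighbor has. These checks are outer-totalistic. A node can then address each neighbor separately, and edge labels can be stored at both ends.

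Along an oriented cycle, a node can store a bounded window of some field, verified by shifting. A run can carry a label from a finite set. Each node stores the labels of a bounded number of earlier and later runs. These lists are copied along the cycle and shifted whenever a new run starts. Hence any condition on the labels of boundedly many consecutive runs is a local check.

**Comparing counts.** A *flow* $\psi$ is an antisymmetric integer function on directed edges. We write $\operatorname{div}\psi(v)$ for the net flow out of $v$, and $\|\psi\|_1$ for the sum of $|\psi|$ over edges.

**Lemma 5.** *Consider a multigraph on $n$ vertices with degrees at most 4 and expansion $h$. Let $g$ be an integer function with $|g|\le b$ and $\sum g=0$. There is a flow with $\operatorname{div}\psi=g$, $|\psi|\le K:=\lceil2b/h\rceil$ and $\|\psi\|_1=O_h(\|g\|_1\log n)$.*

*Proof.* We send one unit at a time from a vertex with remaining supply to a vertex with remaining demand. Throughout, $|\operatorname{div}\psi|\le b$. Call a directed edge open if $\psi<K$ on it. For $|U|\le n/2$,
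$$\sum_{e\text{ leaving }U}(K-\psi(e))\ge K|\partial U|-b|U|\ge Kh|U|/2 .$$
Each term is at most $2K$, so at least $h|U|/4$ open edges leave $U$. Likewise at least $h|U|/4$ enter it. Forward and backward open balls therefore grow by a factor $1+h/16$ until they exceed $n/2$. So each unit can be sent along an open path of length $O_h(\log n)$. ∎

If $\sum g\ge0$, we can lower positive values of $g$ and obtain a bounded flow with $\operatorname{div}\psi\le g$. Conversely, such a flow implies $\sum g\ge0$ on any graph. We say that the flow *certifies* this inequality.

**Machines.** A *machine* has a finite control and $k$ registers holding positive integers, all equal to 1 at time 1. In one step it inspects the control state, which registers equal 1, and the order relations between registers. It then changes its control state and sets each register either to 1 or to the old value of some register plus $-1$, $0$ or $1$. Counter machines are a special case.

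Let $x_1,\dots,x_{kT}$ list the register contents at times $1,\dots,T$. The *transcript* of length $T$ is the word
$$z_T=0\,1^{x_1}0\,1^{x_2}0\cdots1^{x_{kT}}0 .$$
Registers are at most $t$ at time $t$, so $|z_T|\le3kT^2$.

**Claims.** Number the runs of an oriented white cycle cyclically, and let $R_i$ be their lengths. A rule cannot compare two long runs, so we let the configuration announce the result. The *letter* of run $i$ consists of the bit $[R_i=1]$, which is checked directly, and of bits
$$c_{i,j,e}\qquad(1\le j\le2k,\ -2\le e\le1).$$
The *claim* $c_{i,j,e}$ is *true* if it equals the indicator of $R_i>R_{i-j}+e$, and *false* otherwise.

A *block* is a group of $k$ consecutive runs. Suppose we know a control state and the letters of two consecutive blocks, and that all their claims are true. Then we know whether the second block results from the first by one step of the machine, and we know the new control state.

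**Scores.** The *score* of run $i$ is
$$\sigma_i=\sum_{j,e}c_{i,j,e}\,\big(2(R_i-R_{i-j}-e)-1\big).$$
Let $\sigma_i^*$ be its value when all claims are true. The bracket is at least 1 when the claimed inequality holds, and at most $-1$ otherwise. Hence
$$\sigma_i\le\sigma_i^*-\#\{\text{false claims of run }i\}.\tag{2}$$

The score can be spread over the nodes in bounded portions. Give each node of run $i$ the *charge* $\chi=2\sum_{j,e}(c_{i,j,e}-c_{i+j,j,e})$. At the last node of the run, add $-14k-\sum_{j,e}(2e+1)c_{i,j,e}$. Nodes that are not sites have charge 0. On a cycle with at least one run,
$$\sum_v\chi(v)=\sum_i(\sigma_i-14k).\tag{3}$$
On a cycle consisting only of sites, the stored labels are arbitrary constants. By (P1) and (P2), such cycles have at most $L^2$ nodes in total. When we build solutions, we set their claims to 0.

The constant $14k$ is the mean of $\sigma_i^*$. For independent fair bits, the run lengths are independent with $\mathbb P(R=\ell)=2^{-\ell}$. The difference $D$ of two of them has $\mathbb P(D=\ell)=2^{-|\ell|}/3$. So $\mathbb E(2(D-e)-1)^+$ equals $\frac72,2,1,\frac12$ for $e=-2,-1,0,1$, and $\mathbb E\sigma_i^*=2k\cdot7$.

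We need a truncated version. Put $g_w(v)=\sigma_i^*-14k$ if $v$ is the last node of run $i$, and the runs $i-2k,\dots,i$ and the gaps bordering them all have fewer than $w$ nodes. Put $g_w(v)=0$ otherwise. This is a function of at most $10kw$ consecutive bits. For fair bits the length condition fails with probability $O(2^{-w})$, so Cauchy–Schwarz gives
$$|g_w|=O(w),\qquad \mathbb E\,g_w=O(2^{-w/2}).\tag{4}$$

Appendix B shows that w.h.p., for every Gallai partition and every oriented white cycle,
$$\Big|\sum_i(\sigma_i^*-14k)\Big|\le N^{0.55}.\tag{5}$$
By (2), (3) and (5), the total charge can be nearly nonnegative only if nearly all claims are true.

## 5 Existence of Fixed Points

**The rule.** We prove Theorem 1. A finite automaton $\mathcal A$ reads the letters of successive runs and groups them into blocks. It checks that the first block consists of runs of length 1. It checks that each later block follows from the previous one according to the letters, and it tracks the control state. It dies when a check fails, and it enters a state *halt* when the control state is halting. On true letters, it reaches *halt* exactly after reading the register contents of a halting computation.

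We use ten tags and require the three neighbors of every node to have distinct tags. Such tags always exist, by greedy coloring. A solution consists of the following data.

1. A Gallai partition, an orientation of the white cycles, and a letter for each run.
2. A thin union $I$ of white cycles.
3. For each run, a set of states of $\mathcal A$ that does not contain *halt*. It must contain every state obtained by reading the letter of the run from the initial state, or from a state in the set of the previous run.
4. A flow on $G$ with $\operatorname{div}\psi\le\chi+\mathbb 1_I$ and $|\psi|\le20b$, where $b$ is an explicit bound on $|\chi|+1$.

This rule is computable from $\mathcal M$.

**Machines that do not halt.** Take any Gallai partition and orientation, and make all claims true. Give each run the set of all states reachable by starting $\mathcal A$ at that run or at an earlier run of the periodically extended cycle. None of these sets contains *halt*.

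By (P1) and (P3), there is a thin white cycle $I$ of length in $[N^{0.61},N^{0.65}]$. By (3) and (5), $\sum\chi\ge-LN^{0.55}\ge-|I|$. W.h.p. $G$ has expansion $1/10$ [17], so Lemma 5 supplies the flow.

**Machines that halt.** We need a version of Proposition 4 that tolerates errors. It is proved in Appendix D.

**Lemma 6.** *For every integer $\ell$ and $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that w.h.p. the following holds. Take any black and white coloring of $G$, and any set $\Delta$ of at most $\delta N$ nodes that contains every node with an odd number of neighbors of its own color. Let $\Pi$ be the graph induced on the white nodes outside $\Delta$ that have two white neighbors. Orient its components, which are paths and cycles, in any way. Call a node of $\Pi$ a site if its black neighbor has exactly two black neighbors. Then:*

1. *$|\Pi|\ge N/3$, and $\Pi$ has at most $4\delta N$ components.*
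2. *Every word $z$ with $|z|\le\ell$ occurs $2^{-|z|}|\Pi|\pm\varepsilon N$ times along $\Pi$.*
3. *Every thin union of components has at most $\varepsilon N$ nodes.*

Let $z$ be the transcript of the halting computation. Choose $w\ge|z|$ large, and apply the lemma with $\ell=10kw$ and $\varepsilon=2^{-20kw}$. Implicit constants below depend only on $\mathcal M$.

Suppose a configuration has at most $\delta N/4$ violated nodes. Let $\Delta$ consist of these nodes and their neighbors. Along $\Pi$ all checks hold and the recorded bits are correct. The nodes of $\Pi$ marked as belonging to $I$ form a thin union of components. Summing the flow inequality over the nodes outside $\Delta$ gives
$$\sum_{v\in\Pi}\chi(v)\ge-O(\varepsilon)N.\tag{6}$$

Call $v\in\Pi$ *regular* if it has $10kw$ predecessors and $10kw$ successors in $\Pi$, all distinct, and this window does not contain $w$ consecutive equal bits. By the lemma, only $O(w2^{-w})N$ nodes of $\Pi$ are irregular. Let $\mathcal R$ be the set of runs whose last node is regular.

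On a maximal string of regular nodes, all runs are shorter than $w$. So (3) holds there up to an error $O(w)$ from the two ends, and exactly if the string is a whole cycle. Each string with ends is followed by an irregular node. Hence
$$\sum_{v\in\Pi}\chi(v)\le\sum_{i\in\mathcal R}(\sigma_i-14k)+O(w^22^{-w})N .$$
By (4) and the word counts of the lemma,
$$\sum_{i\in\mathcal R}(\sigma_i^*-14k)=\sum_{v\text{ regular}}g_w(v)=O(2^{-w/2})N .$$

For large $w$, at least $2^{-|z|}N/4$ occurrences of $z$ consist of regular nodes. Each contains a false claim, since otherwise the set of its last run would contain *halt*. A claim belongs to at most $|z|$ occurrences. By (2),
$$\sum_{v\in\Pi}\chi(v)\le-\frac{2^{-|z|}}{4|z|}N+O(2^{-w/2})N .$$
This contradicts (6) when $w$ is large, and proves Theorem 1. ∎

## 6 Number of Fixed Points

The flow in Section 5 has an uncontrolled extensive entropy. To prove Theorem 2, we move the whole computation to the graph $H$, which has $o(N)$ vertices. Its output bounds the density of a macroscopic set $A$, on which we place free symbols.

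**The machine.** Choose an integer $Q$ with $\frac38\log Q>\sup q_j$. There is a computable sequence of integers $0\le p_j\le j$ with two properties. Consecutive terms of $p_j/j$ differ by $o(1)$. Also, $\frac38(\log Q)\,p_j/j$ has the same lower and upper limits as $q_j$. To obtain it, rescale the $q_i$, interpolate between the $i$-th and $(i+1)$-st values in $i$ steps, and round the $j$-th term to within $2/j$.

Our machine never halts. Its first register is a *clock*, which every step increases by 1. In other registers, a counter program computes $p_1,p_2,\dots$. It copies $j$ and $p_j+1$ into two output registers at a time $t_j$. After each output it copies the clock and counts to $2^{t_j}$, so $t_{j+1}\ge2^{t_j}$.

Between $t_j$ and $t_{j+1}$, a *phase* register cycles through $1,\dots,j$. A time is *flagged* if the phase is smaller than the register holding $p_j+1$. Put
$$\theta(T)=\sum_{t\le T,\ t\text{ flagged}}t\ \Big/\sum_{t\le T}t .$$

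For $t_j\le T<t_{j+1}$ we have $\theta(T)=p_j/j+o(1)$ as $T\to\infty$. Indeed, the times before $t_{j-1}\le\log_2T$ are negligible. Afterwards each complete period has length $O(\log T)$, and its flagged fraction is $p_{j-1}/(j-1)$ or $p_j/j$.

Define $\theta_N=\theta(\lfloor\log N\rfloor)$ and $\phi_N=\frac38\theta_N\log Q$. For large $j$, the interval $[t_j,t_{j+1})$ contains a value $\lfloor\log n!\rfloor$. So $\phi_N$ has the required lower and upper limits, also along factorials. For large $N$, the range $(\log N)^{1/4}\le T\le L$ contains at most one $t_j$. Therefore
$$\theta(T)=\theta_N+o(1)\quad\text{uniformly for }(\log N)^{1/4}\le T\le L.\tag{7}$$

**The rule.** A solution consists of the following data.

- **(R1)** A Gallai partition, a union $I$ of white cycles with $W_{101}=0$, and a thin union $B$ of black cycles. All black cycles and the cycles of $I$ are oriented with tags in $\{0,1,2,3,4\}$. On black cycles outside $B$, tags 3 and 4 may appear only within a string of 20 consecutive nodes adjacent to $I$.
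- **(R2)** A letter for each run of $I$, and a family of disjoint *selected* blocks in $I$, each with a control state. A selected block is of one of two kinds. It may be *initial*, with the initial control state and all runs of length 1. Or it directly follows a selected block and results from it by one machine step, according to the letters. A block is *flagged* if its letters say that it encodes a flagged time.
- **(R3)** Sets $A\subseteq V_\bullet$ and $J\subseteq I$. A switch of $A$ must leave a node adjacent to $I$, and a switch of $J$ must leave a site. Each node of $A$ carries a *free symbol* in $\{1,\dots,Q\}$, which no check reads.
- **(R4)** A flow $\psi$ on $H$ with $|\psi|\le200$ and $\operatorname{div}\psi\ge\mathbb 1_X-\mathbb 1_J$.
- **(R5)** Bounded flows on $H$ that certify the relations (8) below.

Let $\tau$ be the total number of switches of $A$ and $J$, and let $n_0$ be the number of initial blocks. Let $Y$ be the total length of the clock runs of the selected blocks, and let $Y^+$ be the same total over the flagged ones. The relations are
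$$\begin{gathered}\sum_{v\in I}\chi(v)\ge-W_6,\qquad \tau\le W_6,\qquad n_0\le W_2,\\ E(V_\bullet,J)=Y,\qquad E(A,J)\le Y^+,\qquad\|\psi\|_1\le\kappa Y .\end{gathered}\tag{8}$$
The integer $\kappa$ is fixed below. Every quantity in (8) is a sum, over the sites of $I$, of a bounded integer known at the site. We take the capacities in (R5) from Lemma 5 with $h=1/100$.

A flow on $H$ is stored by copying the value of each edge along the arc of $G$ that represents it. Black cycle nodes also store which of the 101 nodes ahead and behind are adjacent to $I$. Isolated nodes and white nodes outside $I$ store nothing beyond their color and type.

Finally we add a state $*$, and require that a node in state $*$ has only such neighbors. Then $Z_G\ge1$ on every graph. On a connected graph this adds exactly one solution, which we ignore.

### Upper bound

Assume Proposition 4 and (5), and take any solution. All error terms below are uniform in the solution.

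*Step 1: $I$ is moderate.* By (P1) and (P3), some black cycle outside $B$ has length in $[N^{0.92},N^{0.95}]$ not divisible by 3. A tagging that uses only $0,1,2$ has period 3. So this cycle uses tag 3 or 4, and $W_{20}\ge1$. By (P4), $\rho\ge N^{-0.055}$. Also $W_{101}=0$ gives $|V_\bullet|\rho^{101}\le N^{0.55}$, so $\rho\le N^{-0.004}$. In particular (1) applies.

*Step 2: $Y\ge cW_2\log N$ for a constant $c>0$.* The set $J$ has exactly $Y$ sites. If $Y>\rho^{3/2}N$, the bound follows from (1). Otherwise (P7) applies, because $\tau\le W_6\le\rho^6N$.

Let $\gamma(x)$ be the minimum of $r$ and the distance in $H$ from $x$ to the sites of $J$. This function is nonnegative, 1-Lipschitz and zero on $J$. Therefore
$$\kappa Y\ge\|\psi\|_1\ge\sum_x\gamma(x)\operatorname{div}\psi(x)\ge\sum_{x\in X}\gamma(x)\ge rW_2/2 .$$
Since $\rho\le N^{-0.004}$, $r$ is at least a constant times $\log N$.

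*Step 3: $Y^+=(\theta_N+o(1))Y$.* By (2), (3), (5) and the first relation in (8), there are at most $W_6+N^{0.6}=O(\rho^6N)$ false claims.

Call a selected block *sound* if following predecessors from it leads to an initial block, through blocks whose claims are all true. The block itself and the initial block are included in this condition. When we step back from a non-initial block with true claims, the clock run shrinks by one. Runs are shorter than $L$, so every unsound block lies fewer than $L$ steps after a block with a false claim. A block has at most one successor. Hence unsound blocks, together with cycles that have no run, contribute $O(L^2\rho^6N)=o(Y)$ to $Y$ and to $Y^+$.

The sound blocks form at most $n_0\le W_2$ chains. Each chain encodes the first $T$ configurations of the true computation, for some $T\le L$. It contributes $T(T+1)/2$ to $Y$, and $\theta(T)$ times this amount to $Y^+$. Chains with $T<(\log N)^{1/4}$ contribute at most $W_2\sqrt{\log N}$, which is $o(Y)$ by Step 2. For the other chains we apply (7).

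*Step 4: the size of $A$.* The error in (P5) is $O(\rho^3N\sqrt{\log N})=o(Y)$. Apply (P5) to $(A,J)$ and to $(V_\bullet,J)$:
$$\frac{|A||J|}m\le Y^++o(Y),\qquad\frac{|V_\bullet||J|}m=Y+o(Y).$$
By Step 3, $|A|\le(\theta_N+o(1))|V_\bullet|$.

*Step 5: counting.* There are at most $N$ Gallai partitions and $2^{O(L)}$ choices of $I$, $B$ and the orientations. Consider a black cycle outside $B$, away from the nodes adjacent to $I$. There the tags have period 3, the flow values and membership in $A$ are constant, and the stored windows are determined.

So, apart from the free symbols, a solution is determined by its states on $I$, on $B$, within distance 3 of $I$, and at two consecutive nodes of each cycle. These are $o(N)$ nodes. Thus
$$Z_G\le e^{o(N)}Q^{(\theta_N+o(1))3N/8}=e^{N(\phi_N+o(1))}.$$

### Lower bound

Fix $\varepsilon>0$, a Gallai partition and an orientation. Take $I$ from (P6), which is moderate. Let $B$ be the union of the black cycles of length at most $N^{0.65}$, which is thin by (P3).

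Every cycle can be tagged by repeating $012$ and appending nothing, $3$, or $34$. On a black cycle outside $B$, (P6) lets us put the appended tags inside a string of 20 nodes adjacent to $I$. This gives (R1). Make all claims true. The first relation in (8) then follows from (1), (3) and (5).

Let $T=\lfloor c_1\sqrt{\log N}\rfloor$, with $c_1=c_1(k)>0$ small enough that $|z_T|\le\frac12\log_2(1/\rho)$. By (P2), the word $z_T$ occurs at least $\rho^{3/2}N/2$ times on $I$. An occurrence meets at most $2\log N$ others, so we can pick $W_2$ disjoint occurrences. Select their blocks, with the true control states. Then
$$n_0=W_2,\qquad Y=W_2\,T(T+1)/2,\qquad Y^+=\theta(T)\,Y .$$

Since $W_2\le Y=o(W_1)$, we can take for $J$ an arc of $I$ with exactly $Y$ sites and two admissible switches. Choose a set $J'$ of $W_2$ of these sites. Lemma 5, applied to $\mathbb 1_X-\mathbb 1_{J'}$, gives the flow of (R4) with $\|\psi\|_1=O(W_2\log N)$. This is at most $\kappa Y$ for a constant $\kappa$ depending only on $k$, which we now fix.

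If $\theta_N\le\varepsilon$, take $A=\emptyset$. Otherwise let $A$ consist of whole black cycles and at most one arc. By (P6), we can choose the arc with admissible switches and achieve
$$|A|=(\theta_N-\varepsilon)|V_\bullet|+O(N^{0.4}).$$
By (P5) and (7), $E(A,J)=(\theta_N-\varepsilon+o(1))Y\le Y^+$. In both cases $\tau\le4\le W_6$.

All relations in (8) now hold, and Lemma 5 supplies (R5). Varying the free symbols gives
$$Z_G\ge Q^{|A|}\ge e^{N(\phi_N-\varepsilon\log Q-o(1))}.$$

Together with the upper bound, this shows that $N^{-1}\log Z_G-\phi_N\to0$ in probability. Since $0\le N^{-1}\log Z_G\le\log|S|$, the convergence also holds in mean. This proves Theorem 2. ∎

## Conclusion

For outer-totalistic rules over arbitrary finite alphabets on random 3-regular graphs, we have established three facts.

- The existence of fixed points is undecidable, even with an extensive gap in the number of violated nodes.
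- The finite quenched free entropies are exactly the nonnegative limit computable numbers. Any formula that can be evaluated to a prescribed precision therefore fails for some rule.
- The quenched free entropy need not exist, even along highly divisible sizes.

Our proofs use degree 3, where the parity rule produces disjoint cycles, and we have not treated larger degrees. Theorem 2 relies on hard constraints and says nothing about positive temperature. It also remains open whether the existence of fixed points is decidable for binary rules when the degree is part of the input.

## References

[1] C. Koller, F. Behrens, L. Zdeborová. Counting and hardness-of-finding fixed points in cellular automata on random graphs. arXiv:2406.01710 (2024).

[2] R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66 (1966).

[3] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171 (2010).

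[4] S. Piantadosi. Symbolic dynamics on free groups. *Discrete Contin. Dyn. Syst.* 20 (2008).

[5] D. M. Reznik. Constant-time solvability of locally checkable problems on trees is undecidable. arXiv:2612.12370 (2026).

[6] M. Bayati, D. Gamarnik, P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41 (2013).

[7] J. Salez. The interpolation method for random graphs with prescribed degrees. *Combin. Probab. Comput.* 25 (2016).

[8] A. Coja-Oghlan, W. Perkins. Spin systems on Bethe lattices. *Comm. Math. Phys.* 372 (2019).

[9] M. Kaufmann, S. Shelah. On random models of finite power and monadic logic. *Discrete Math.* 54 (1985).

[10] J.-M. Le Bars. The 0-1 law fails for monadic existential second-order logic on undirected graphs. *Inform. Process. Lett.* 77 (2001).

[11] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Internat. J. Algebra Comput.* 4 (1994).

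[12] J. Michaliszyn, J. Otop. Non-deterministic weighted automata evaluated over Markov chains. *J. Comput. System Sci.* 108 (2020).

[13] T. A. Henzinger, P. Kebis, N. Mazzocchi, N. E. Saraç. Quantitative language automata. arXiv:2506.05158.

[14] L. Lovász. *Combinatorial Problems and Exercises*, Exercise 5.17. North-Holland (1979).

[15] K. Sutner. Linear cellular automata and the Garden-of-Eden. *Math. Intelligencer* 11 (1989).

[16] A. Mészáros. The distribution of sandpile groups of random regular graphs. arXiv:1806.03736.

[17] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9 (1988).

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics* (1989).

[19] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall (1967).

[20] N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics* (1999).

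## Appendix A: First Moment of Rule `1010`

We work in the configuration model, a uniform pairing of $3N$ half-edges, and count neighbors with multiplicity. The resulting graph is simple with probability bounded away from zero, and it is then uniform [20]. So statements that hold w.h.p. transfer to $G$. Mészáros computed the moments of the same kernel for unions of random matchings [16]. We give a direct count, since we also need the typical profile.

Suppose color $c$ has $\beta_c$ isolated nodes and $a_c$ nodes on cycles. Put $\beta=\beta_\bullet+\beta_\circ$. Then $m=N/2+\beta$ and $a_c=m-3\beta_c$. The expected number of such Gallai partitions is
$$\frac{N!\,3^{a_\bullet+a_\circ}}{a_\bullet!\,a_\circ!\,\beta_\bullet!\,\beta_\circ!}\cdot\frac{(2a_\bullet-1)!!\,(2a_\circ-1)!!\,m!}{(3N-1)!!}.$$
With $\omega(a)=\binom{2a}a4^{-a}\le(a+1)^{-1/2}$, this equals
$$\Lambda_N\,\omega(a_\bullet)\,\omega(a_\circ)\left[\binom{N/2+\beta}{\beta}\Big(\frac13\Big)^{\beta}\Big(\frac23\Big)^{N/2+1}\right]\left[\binom{\beta}{\beta_\bullet}2^{-\beta}\right],\tag{9}$$
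where, by Stirling's formula,
$$\Lambda_N=\frac{N!\,(N/2)!\,6^N(3/2)^{N/2+1}}{(3N-1)!!}\sim\frac{3\pi}2N .$$

The first bracket is a negative binomial law with mean $N/4+1/2$, and the second is a binomial law. The terms with some $|\beta_c-N/8|>\sqrt N\log N$ therefore sum to $O(Ne^{-c\log^2N})=o(1)$. For the other terms, $\omega(a_\bullet)\omega(a_\circ)=O(1/N)$. So the expected number of Gallai partitions is $O(1)$, and w.h.p. there are at most $N$.

**The planted model.** Let $\mathbb P^*$ be the uniform law on pairs consisting of a pairing and one of its Gallai partitions. For any property of such pairs,
$$\mathbb P(\text{some Gallai partition has the property})\le O(1)\,\mathbb P^*(\text{the property holds}).$$
It thus suffices to prove (P1)–(P7) and (5) under $\mathbb P^*$. The sizes in (P1) follow from (9), since the expected number of partitions is at least 1.

Given the colors and the set of bichromatic half-edges, the black edges, the white edges and the bichromatic edges form three independent uniform matchings. The cycles of one color form a 2-regular configuration model on $a=a_c$ nodes. Its expected number of cycles is $\sum_{i\le a}1/(2i-1)=O(\log N)$, so w.h.p. there are at most $L$ in total.

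The expected number of cycles of length $\ell=o(a)$ is
$$\frac1{2\ell}\prod_{i=0}^{\ell-1}\frac{2a-2i}{2a-2i-1}=\frac{1+o(1)}{2\ell}.$$
The expected number of ordered pairs of distinct cycles of lengths $\ell,\ell'=o(a)$ is likewise $(1+o(1))/(4\ell\ell')$. Sum over the lengths in $[N^u,N^v]$ that are not divisible by 3. The mean diverges, and Chebyshev's inequality completes the proof of (P1).

## Appendix B: Statistics Along the Cycles

Condition on everything except the bichromatic matching, and assume (P1). What remains is a uniform bijection between two sets of $m$ half-edges.

We use the bounded differences inequality [18]. Let $F$ be a function of a uniform bijection between two $n$-element sets, and suppose it changes by at most $\lambda$ when two values are exchanged. Then
$$\mathbb P(|F-\mathbb EF|\ge x)\le2e^{-x^2/(2\lambda^2n)}.\tag{10}$$

**Windows.** Fix a set $U$ of half-edges of one color. Take $\ell$ distinct cycle nodes of the other color, and consider the indicators that they are matched into $U$. These are within total variation $O(\ell^2/m)$ of independent Bernoulli variables with mean $|U|/m$.

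Now sum a function of $\ell$ consecutive indicators along some oriented cycles. Suppose $\ell$ and the function are bounded by a power of $\log N$. The mean differs from its Bernoulli value by at most a power of $\log N$, including the contribution of cycles shorter than $\ell$. By (10), the deviation exceeds $N^{0.54}$ with probability at most $e^{-N^{0.07}}$. This allows a union bound over all unions of cycles, all orientations and all words of length at most $\log N$.

Taking $U=I$ gives the estimate for $W_j$ in (P4). Taking $U=V_\bullet$, where $|U|/m=\frac12+O(N^{-1/2}\log N)$, gives the word counts in (P2). The rest of (P2) holds because a given string of $L$ nodes has equal bits with probability at most $2\cdot0.51^L$.

Given (P2), the sum in (5) equals $\sum_vg_L(v)$ on every cycle longer than $20kL$. So (5) follows from (4) and the window estimate. On shorter cycles it is trivial.

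**Thin unions.** Let $U$ be a union of cycles of one color. The number of isolated nodes with all three neighbors in $U$ has mean $O(|U|^3/N^2)$, and mean at least $cN^{0.7}$ when $|U|>N^{0.9}$. In the latter case (10) shows that it is positive, for all such $U$ at once. For the union of the cycles of length at most $N^{0.65}$, the mean is $O(L^3N^{-0.05})=o(1)$. This proves (P3).

**Long strings.** For a fixed union $U$ of white cycles,
$$\mathbb E\,W_j(U)\le N(|U|/m)^j+jL\,|U|/m,\tag{11}$$
where the second term accounts for black cycles shorter than $j$. Let $U$ be the union of the white cycles shorter than $N^{0.945}$. Then (11) is $o(1)$ for $j=20$. So w.h.p. every $I$ with $W_{20}\ge1$ contains a longer cycle, which completes (P4).

**Sampling.** A pair $(A,J)$ is determined by its switches and one bit per cycle. So at most $(N+1)^\tau2^L$ pairs have $\tau$ switches. The mean of $E(A,J)$ is $|A||J|/m$. Now (10) and a union bound give (P5).

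## Appendix C: The Contracted Graph

For fixed $I$, condition further on the set of sites of $I$ and on the set of nodes of $V_\bullet$ adjacent to $I$. Call their elements the *white ends* and the *black ends*. There are $n=W_1$ of each, and they are matched uniformly. The black ends determine $X$.

**Proof of (P6).** Use (P1) to choose a white cycle $I$ of the required length, before revealing the bichromatic matching. Then $N^{-0.011}\le\rho\le2N^{-0.01}$, and (11) gives $W_{101}=0$ w.h.p.

A black arc of $\lceil N^{0.4}\rceil$ nodes contains at least $N^{0.4}/21$ disjoint strings of length 20. Reveal their partners one string at a time. Each string is entirely adjacent to $I$ with conditional probability at least $(\rho/2)^{20}$. So the arc fails with probability at most $e^{-cN^{0.18}}$, and a union bound covers all arcs.

For the expansion, put $h=1/100$ and consider sets of $u\le n/2$ vertices. The white cycle alone gives two boundary edges, so we may assume $u>200$. At most $2(en/hu)^{hu}$ sets of white ends have at most $hu$ boundary edges.

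For sets of $u$ black ends, the corresponding bound is
$$(en/hu)^{hu}\,2^{hu}\min\{2^L,(L+1)^u\}.$$
The three factors count the boundary edges, a side on each cycle that is cut, and the cycles contained entirely in the set. Two given $u$-sets are matched to each other with probability at most $(u/n)^u$. So the probability of failure at size $u$ is at most
$$2\min\{2^L,(L+1)^u\}\,\big[(200e)^{0.02}(u/n)^{0.98}\big]^u .$$
This is at most $2n^{-u/4}$ for $u\le\sqrt n$, and at most $2^{L+1}0.6^u$ for $u>\sqrt n$. The sum over $u$ tends to zero.

**Proof of (P7).** Fix a moderate $I$, the orientations, and $J\subseteq I$ with at most $\rho^6N$ switches. Condition on the ends as above. By (1), we may assume $\rho N/4\le n\le\rho N$ and $|X|\ge\rho^2N/4$. We may also assume that $J$ has at most $\rho^{3/2}N$ sites. Identify the vertices of $H$ with their black ends. Let $F$ count the $x\in X$ within distance $r$ of the sites of $J$.

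Explore the ball of radius $r$ around a fixed $x$, revealing the matching as needed. The ball has at most $5^r\le\rho^{-1/4}$ vertices. The white end of $x$ is uniform. The white end of each new vertex found by a black edge is uniform among those not yet revealed. Every vertex of the ball is at most $r$ white edges away from one of these vertices. Hence
$$\mathbb P(x\text{ is counted by }F)\le5^r\,\frac{(2r+1)\rho^{3/2}N}{n-5^r}=O(\rho^{1/4}\log N)=o(1).$$

Exchanging two white ends affects only the points within distance $r$ of the two vertices involved. So it changes $F$ by at most $2\cdot5^r$. By (10),
$$\mathbb P(F\ge|X|/2)\le2\exp(-c\rho^{7/2}N).$$
For each $I$, there are $\exp(O(\rho^6N\log N))$ choices of $J$ and of the orientations. There are at most $2^L$ choices of $I$. A union bound completes the proof of Proposition 4. ∎

## Appendix D: Approximate Solutions of Rule `1010`

We prove Lemma 6. Each end of a path of $\Pi$ is adjacent to $\Delta$, so there are at most $3\delta N$ paths. W.h.p. $G$ has only $o(N)$ disjoint cycles, because it has a bounded expected number of cycles of each fixed length. So $\Pi$ has at most $4\delta N$ components.

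For a coloring, let $n_{c,j}$ count the nodes of color $c$ with $j$ neighbors of their own color. Put $e_c=\sum_jj\,n_{c,j}$. For both colors, $m=\sum_j(3-j)n_{c,j}$. The expected number of colorings with this profile is
$$N!\prod_{c,j}\frac{\binom3j^{n_{c,j}}}{n_{c,j}!}\cdot\frac{(e_\bullet-1)!!\,(e_\circ-1)!!\,m!}{(3N-1)!!}=e^{N\Phi(\mathbf n/N)+O(\log N)} .$$
By Stirling's formula, $\Phi$ is continuous on the compact polytope of profiles.

Consider the face $n_{c,1}=n_{c,3}=0$. There, (9) shows that $-\Phi$ is the sum of a negative binomial and a binomial rate function. So $\Phi\le0$ on this face, with equality only at $n_{c,0}=N/8$, $n_{c,2}=3N/8$.

Fix $\eta>0$. By compactness, for small $\delta$ the colorings with at most $\delta N$ nodes of odd $j$ have two properties. Their expected number is at most $e^{\eta N}$. W.h.p., all their normalized profiles are within $\eta$ of the maximizer. In particular $|\Pi|\ge N/3$.

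Condition on such a coloring and on its monochromatic edges. We need only consider sets $\Delta$ for which $\Pi$ has at most $4\delta N$ components. For small $\delta$, there are at most $e^{\eta N}$ choices of $\Delta$, of the orientations and of a union of components. For each choice, the bichromatic edges form a uniform bijection, and a node of $\Pi$ is a site with probability $\frac12+O(\eta)$.

For $\eta$ and $\delta$ small, the mean number of occurrences of each word $z$ with $|z|\le\ell$ is therefore within $\varepsilon N/2$ of $2^{-|z|}|\Pi|$. For a union of components with more than $\varepsilon N$ nodes, the mean number of isolated black nodes with all neighbors in it is at least a constant times $\varepsilon^3N$.

By (10), statement 2 or 3 of the lemma fails for a given choice with probability at most $e^{-cN}$ for large $N$. Here $c>0$ depends only on $\varepsilon$ and $\ell$. Taking $\eta<c/3$, the expected number of failing choices is at most $e^{(2\eta-c)N}\to0$. ∎
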